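# The ISS superposition theorem for reaction–diffusion systems on an interval holds for one component and fails for two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mironchenko and Wirth characterized input-to-state stability (ISS) of infinite-dimensional systems by local stability, the uniform limit property and boundedness of reachability sets. For ordinary differential equations, neither the uniformity nor the boundedness has to be assumed. We study how far these hypotheses can be removed for reaction–diffusion systems on an interval, with Neumann conditions, locally Lipschitz pointwise reaction terms, the supremum norm and bounded measurable inputs in $\mathbb R^m$. A forward complete scalar equation has bounded reachability sets, and it is ISS if and only if it has an asymptotic gain and is locally stable for zero input. For two components we give two explicit real-analytic systems with a scalar input. Both are forward complete, locally ISS and globally exponentially stable for zero input. The first has a uniform asymptotic gain, but an unbounded reachability set. The second has bounded reachability sets and an asymptotic gain, but is not ISS.

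## I. Introduction

Sontag and Wang [1] proved that a forward complete ordinary differential equation (ODE) is ISS exactly when it has the asymptotic gain property and is locally stable for zero input:
$$\mathrm{AG}\wedge\text{0-ULS}\iff\mathrm{ISS}.\tag{1}$$
This superposition theorem turns information on individual trajectories into a uniform estimate. In the same spirit, forward completeness of an ODE implies boundedness of its reachability sets (BRS) [2, Proposition 5.1].

Mironchenko and Wirth [3] extended (1) to infinite dimensions at a twofold price. The attraction must be uniform, in the sense of the uniform limit property (ULIM), and BRS must be assumed. Their Examples 2–5, which show that non-uniform hypotheses do not suffice, are infinite collections of planar ODEs whose behavior worsens with the index. Later counterexamples concern delay equations [4], [5] and modulated linear systems with restricted input spaces [6].

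None of these is a parabolic partial differential equation. For a heat equation on an interval, high modes are strongly damped and bounded families of trajectories are precompact at positive times. A pointwise reaction term also cannot address the modes one at a time. Are the two additional hypotheses then superfluous? If not, how simple can a counterexample be?

We show that *the answer depends on the number of components*. Equivalence (1) holds for scalar equations. With two components, *neither BRS nor the uniformity in ULIM can be omitted*, even for real-analytic reaction terms. We know of no earlier counterexample to (1) among reaction–diffusion systems.

The examples rest on a controlled heat equation whose profile can be kept arbitrarily close to flat. Apart from a trivial case, however, no initial state and no input make the profile exactly flat, or flatten it faster than exponentially. A second equation turns the remaining defect into damping.

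Section II fixes the setting and Section III states the results. Section IV treats scalar equations. Section V studies the controlled heat equation, and Section VI completes the counterexamples.

## II. Preliminaries

We consider
$$x_t=x_{zz}+f(z,x,u(t)),\quad z\in(0,1),\qquad x_z(t,0)=x_z(t,1)=0.\tag{2}$$
The state space is $C([0,1];\mathbb R^n)$ with $\|x\|=\max_{i,z}|x_i(z)|$. Inputs belong to $L^\infty(\mathbb R_+;\mathbb R^m)$, with norm $\|u\|$.

**Assumption 1.** The function $f:[0,1]\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is continuous, it is Lipschitz in $x$ on every bounded subset of its domain, and $f(z,0,0)=0$.

There is then a unique maximal mild solution $\phi(t,x,u)$, which can be continued as long as it stays bounded. The system is *forward complete* (FC) if all solutions are global.

**Notation.** We identify constants with constant functions and write $\|\cdot\|_2$ for the norm of $L^2(0,1)$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual comparison functions. The letters $c,C$ denote positive constants that may change from line to line.

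### A. Stability notions

We use the terminology of [3].

**Definition 1.** A forward complete system is called

- *BRS*, if $\phi$ is bounded on bounded sets of triples $(t,x,u)$;
- *ULS*, if for every $\varepsilon>0$ there is $\delta>0$ such that $\|x\|,\|u\|\le\delta$ implies $\|\phi(t,x,u)\|\le\varepsilon$ for all $t$, and *0-ULS*, if this holds for $u=0$;
- *UGS*, if $\|\phi(t,x,u)\|\le\sigma(\|x\|)+\gamma(\|u\|)$ for some $\sigma,\gamma\in\mathcal K_\infty$;
- *ISS*, if $\|\phi(t,x,u)\|\le\beta(\|x\|,t)+\gamma(\|u\|)$ for some $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K_\infty$;
- *LISS*, if the ISS estimate holds for small $\|x\|,\|u\|$, and *0-UGAS*, if it holds for $u=0$.

**Definition 2.** Consider the inequality $\|\phi(t,x,u)\|\le\varepsilon+\gamma(\|u\|)$. The system is *AG* if there is $\gamma\in\mathcal K_\infty$ such that, for all $\varepsilon>0$, $x$ and $u$, the inequality holds for all $t\ge\tau(\varepsilon,x,u)$. It is *LIM* if the inequality holds instead for some $t\le\tau(\varepsilon,x,u)$. We write *sAG* and *sLIM* if $\tau$ can be chosen independently of $u$. We write *UAG* and *ULIM* if $\tau$ depends only on $\varepsilon$ and a bound for $\|x\|$.

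### B. Facts on the heat equation

Let $S(t)$ be the Neumann heat semigroup, and let $H^2_N$ consist of the $H^2$ functions satisfying the boundary conditions. Put
$$Z(a,b)=H^1(a,b;L^2)\cap L^2(a,b;H^2_N).$$
We use four standard facts.

**(P1)** $S(t)$ is positive and contractive, and $\|S(t)y\|\le C(1+t^{-1/4})\|y\|_2$.

**(P2)** For bounded measurable $q$, the map $y\mapsto(y_t-y_{zz}+qy,\,y(a))$ is an isomorphism from $Z(a,b)$ onto $L^2(a,b;L^2)\times H^1$. The norm of its inverse is bounded in terms of $b-a$ and $\sup|q|$. The space $Z(a,b)$ embeds into $C([a,b];H^1)$ and into $C^{1/4}([a,b];C[0,1])$.

**(P3)** If $y$ is a mild solution of $y_t=y_{zz}+g$ on $[a-\delta,b]$ with $|y|,|g|\le R$, then $\|y\|_{Z(a,b)}\le C(R,\delta,b-a)$. By the Arzelà–Ascoli theorem, these solutions form a precompact subset of $C([a,b]\times[0,1])$.

**(P4)** Let $y$ be continuous on $[a,b]\times[0,1]$ and belong to $Z(a',b)$ for all $a'\in(a,b)$. If $y(a)\le0$ and $y_t-y_{zz}\le Ly$ a.e. on $\{y>0\}$ for a constant $L$, then $y\le0$.

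Fact (P4) follows by testing with the positive part of $y$. It contains the usual comparison principle for scalar equations.

## III. Motivation and main result

Our starting point is the following part of [3, Theorem 5].

**Theorem 1 (Mironchenko and Wirth).** A forward complete control system is ISS if and only if it is ULIM, ULS and BRS.

### A. Main result and structure of the proof

**Theorem 2.** Fix $n,m\ge1$. The following statements are equivalent, where (ii)–(v) are asserted for all forward complete systems (2) with $n$ components that satisfy Assumption 1.

- (i) $n=1$.
- (ii) The system is BRS.
- (iii) AG ∧ 0-ULS implies ISS.
- (iv) UAG ∧ 0-UGAS ∧ LISS implies ISS.
- (v) BRS ∧ AG ∧ 0-UGAS ∧ LISS implies ISS.

The positive half is proved in Section IV.

**Theorem 3.** Let $n=1$, let Assumption 1 hold, and let (2) be forward complete. Then (2) is BRS, AG implies ULIM, and (1) holds.

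For the negative half put $E(w)=\exp(\exp(w^2))$. Define $\Sigma_1$ and $\Sigma_2$, with state $x=(v,w)$ and a scalar input, by
$$v_t=v_{zz}-2v+\sin u\,\cos\pi z-z\sin^2(v-u),\tag{3}$$
$$w_t=w_{zz}-2w+g_i\,w-\sin^2(v-u)\,E(w)\,w,\tag{4}$$
with Neumann conditions, where
$$g_1=(v^2\sin^2u-5)\,w^2,\qquad g_2=5\tanh(w^2\sin 2u).$$
Both systems come close to satisfying
$$\|\phi(t,x,u)\|\le e^{-t}\|x\|+2\|u\|.\tag{5}$$

**Theorem 4.** The systems $\Sigma_1$ and $\Sigma_2$ are forward complete.

(a) For $\Sigma_1$, estimate (5) holds whenever $u=0$, or $\|x\|\le1$, or $t\ge1+\frac12\log\|x\|$. Nevertheless,
$$\sup\{\|\phi(t,(5,2),u)\|:\ t\le\tfrac1{10},\ \|u\|\le9\}=\infty.$$
Thus $\Sigma_1$ is UAG, 0-UGAS and LISS, but not BRS.

(b) The system $\Sigma_2$ is BRS and is AG with a linear gain. Estimate (5) holds whenever $u=0$ or $\|x\|\le2/5$. Nevertheless, for all $b\ge2$ and $\tau>0$ there is an input with $\|u\|\le4$ such that
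$$\|\phi(t,(\tfrac12,b),u)\|\ge be^t,\qquad 0\le t\le\tau.$$
Thus $\Sigma_2$ is neither UGS nor sLIM.

Theorem 4 is proved in Sections V and VI.

*Proof of Theorem 2.* By Theorem 3, (i) implies the other statements. If $n\ge2$, append $n-2$ copies of $y_t=y_{zz}-y$ to $\Sigma_i$ and use only one input coordinate. Then $\Sigma_1$ violates (ii)–(iv), and $\Sigma_2$ violates (v). ∎

**Remark 1.** The inputs that give the lower bounds in Theorem 4 are piecewise continuous. The reaction terms are smooth and periodic in $u$. Hence the examples also meet the regularity hypotheses of [3, Theorem 6], which is stated for piecewise continuous inputs.

## IV. Characterization of ISS for scalar equations

In this section $n=1$ and (2) is forward complete. A limit of trajectories need not be a trajectory, but it can be enclosed between two of them.

**Lemma 1.** Let $0<a<b\le\infty$. Let solutions $x_k$ with inputs $\|u_k\|\le R$ converge to $y$, uniformly on compact subsets of $[a,b)\times[0,1]$. Then there are solutions $x^\pm$ on $[a,\infty)$, with a common input of norm at most $R$, such that $x^-\le y\le x^+$ on $[a,b)$.

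*Proof.* Choose $a=s_0<s_1<\dots$ tending to $b$, and set $x^\pm(a)=y(a)\pm1$. Suppose that $u$ is defined up to time $s_i$ and that $\pm(x^\pm(s_i)-y(s_i))\ge\eta$ for some $\eta\in(0,1]$.

Let $B$ bound all $|x_k|$ on $[s_i,s_{i+1}]$. Let $L$ be a Lipschitz constant of $f$ in $x$ for $|x|\le B+1$, $|u|\le R$. Put $\eta'=\frac\eta4e^{-L(s_{i+1}-s_i)}$. Choose $k$ with $|x_k-y|\le\eta'$ on this interval, and set $u=u_k$ there.

The function $x_k+\frac\eta2e^{-L(t-s_i)}$ is a subsolution that lies below $x^+$ at time $s_i$. Therefore $x^+\ge x_k+2\eta'\ge y+\eta'$ on $[s_i,s_{i+1}]$. In the same way $x^-\le y-\eta'$. This completes the induction. If $b<\infty$, set $u=0$ after time $b$. ∎

*Proof of Theorem 3.*

**Step 1: BRS.** Suppose that $\|x_k(0)\|,\|u_k\|\le R$ and $\max_{t\le\tau}\|x_k(t)\|\to\infty$. For integers $j>R$ and large $k$, let $t_k^j$ be the first time at which $\|x_k\|=j$. Since $S(t)$ is contractive and $f$ is bounded on bounded sets, $t_k^{j+1}-t_k^j$ has a positive lower bound depending only on $j$.

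Along a subsequence, $t_k^j\to t^j$ for every $j$. The times $t^j$ increase strictly to some $b\le\tau$, and $\|x_k\|\le j+1$ on $[0,t^j]$ for large $k$. By (P3), a further subsequence converges locally uniformly on $(0,b)$ to some $y$, with $\|y(t^j)\|=j$ for large $j$.

Lemma 1 encloses $y$ between two solutions. By forward completeness they are bounded up to time $b$, a contradiction.

**Step 2: AG implies ULIM.** Let $\gamma$ be the asymptotic gain. We claim that for all $\varepsilon,r,R>0$ there is a time $\tau(\varepsilon,r,R)$ by which every solution with $\|x\|\le r$, $\|u\|\le R$ has visited the closed ball of radius $\varepsilon+\gamma(R)$.

Otherwise there are such solutions $x_k$ that avoid this ball on $[0,k]$. By BRS and (P3), a subsequence converges locally uniformly on $(0,\infty)$ to some $y$ with $\|y(t)\|\ge\varepsilon+\gamma(R)$. But Lemma 1 and AG give $\limsup_{t\to\infty}\|y(t)\|\le\gamma(R)$. This proves the claim.

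We remove the dependence on $R$ as in [3, Proposition 13]. If $\gamma(\|u\|)\ge r$, the ULIM inequality holds at $t=0$. Otherwise $(i-1)\varepsilon\le\gamma(\|u\|)<i\varepsilon$ for some $1\le i\le\lceil r/\varepsilon\rceil$. Then $\|\phi(t,x,u)\|\le2\varepsilon+\gamma(\|u\|)$ for some $t\le\max_i\tau(\varepsilon,r,\gamma^{-1}(i\varepsilon))$.

**Step 3: AG ∧ 0-ULS implies ULS.** Given $\varepsilon>0$, choose $\delta>0$ with $\|\phi(t,\pm\delta,0)\|\le\varepsilon/2$ for all $t$. Then choose $\tau>0$ with $\|\phi(\tau,\pm\delta,0)\|\le\delta/2$.

By Grönwall's inequality, for all inputs of sufficiently small norm, $\|\phi(t,\pm\delta,u)\|$ is at most $\varepsilon$ on $[0,\tau]$ and at most $\delta$ at time $\tau$. By comparison, the same holds for every initial state with $\|x\|\le\delta$. Iteration gives ULS.

Theorem 1 now yields ISS. The converse implication in (1) is immediate. ∎

## V. The driving equation

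Equation (3) does not involve $w$. We write
$$\psi=\sin(v-u),\qquad p(t)=\int_0^1v(t,z)\,dz,\qquad\omega(t)=\max_zv(t,z)-\min_zv(t,z).$$
Comparison with functions of $t$ alone, together with $\sin^2y\le\min\{1,|y|\}$, shows that $v$ is global and that
$$\|v(t)\|\le e^{-2t}\|v(0)\|+1,\qquad\|v(t)\|\le e^{-t}\|v(0)\|+2\|u\|.\tag{6}$$

### A. The profile can be kept almost flat

**Lemma 2.** Let $v(0)=a\in\mathbb R$. Put $u_k(t)=ae^{-2t}$ if $\lfloor kt\rfloor$ is even, and $u_k(t)=ae^{-2t}+\pi$ otherwise. The corresponding solutions satisfy $v\to ae^{-2t}$ and $\psi\to0$ as $k\to\infty$, uniformly on $\mathbb R_+\times[0,1]$.

*Proof.* The bounded function $d=v-ae^{-2t}$ vanishes initially and solves
$$d_t=d_{zz}-2d+(-1)^{\lfloor kt\rfloor}\sin(ae^{-2t})\cos\pi z-z\sin^2d.$$
In Duhamel's formula the oscillating term contributes
$$\cos\pi z\int_0^te^{-(2+\pi^2)(t-s)}(-1)^{\lfloor ks\rfloor}\sin(ae^{-2s})\,ds.$$
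Integration by parts bounds this by $(2+|a|)/k$. Hence $\sup|d|\le(2+|a|)/k+\frac12\sup|d|$. Finally, $|\psi|\le|d|$. ∎

### B. The profile cannot be made flat

The next result is related to the quadratic obstructions to small-time local controllability found by Marbach [7] and by Beauchard and Marbach [8]. Here a quadratic term pushes all high odd modes in a fixed direction, and no smallness of the time, the data or the input is needed. The use of exponential weights placed in spectral gaps is classical; see, for example, [9].

**Proposition 5.** Let $v$ solve (3) and let $T\in(0,\infty]$. Suppose that $e^{\mu t}\omega(t)\to0$ as $t\uparrow T$, for every $\mu>0$. Then $\omega=0$ on $[0,T)$, and $\sin u=0$ a.e. on $[0,T)$.

For finite $T$, the hypothesis says just that $\omega(T)=0$.

*Proof.* Put $e_0=1$, $e_j=\sqrt2\cos j\pi z$ for $j\ge1$, and $\lambda_j=2+j^2\pi^2$. In this proof a subscript $j$ or $k$ denotes a coefficient in this basis. On the algebra $H^1$ we use the norm
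$$|y|_1^2=\int_0^1(2y^2+y_z^2)\,dz=\sum_{j\ge0}\lambda_jy_j^2.$$
Write $v=p+q\cos\pi z+r$ with $r\perp e_0,e_1$, and put $N=z\psi^2$. Then
$$v_j'+\lambda_jv_j=-N_j,\qquad j\ge2.\tag{7}$$

Since $|q|\le\sqrt2\,\omega$, there is $t_0\in(0,T)$ with $|q|\le1/2$ on $[t_0,T)$. On this interval, for $j\ge2$, we have $|v_j|\le\omega$, and also $|v_j|\le C/\lambda_j$ by (7). Hence
$$|r|_1^2\le C\omega^{1/4}\sum_j\lambda_j^{-3/4}\le C\omega^{1/4}.\tag{8}$$
In Steps 1–3 we shift time so that $t_0=0$. Constants do not depend on $t$, $j$, $k$ or $\mu$.

**Step 1: the sign of the high modes.** Define
$$\alpha=p-u,\quad\beta=\alpha+q\cos\pi z,\quad\delta=\sin^2\alpha+q^2,\quad Q=z\sin^2\beta.$$
Then $D:=N-Q=z\sin r\,\sin(2\beta+r)$, so that
$$|D|_1\le C|r|_1(\sqrt\delta+|r|_1)\le C|r|_1.\tag{9}$$
We have $\|\sin\beta\|_{C^3}\le C\sqrt\delta$, and therefore $\|Q\|_{C^3}\le C\delta$. Three integrations by parts give
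$$Q_j=\sqrt2\,\frac{(-1)^jQ_z(1)-Q_z(0)}{j^2\pi^2}+O(\delta j^{-3}).$$
In particular $|Q_j|\le C\delta j^{-2}$. Since $|q|\le1/2$,
$$Q_z(0)+Q_z(1)=\sin^2(\alpha+q)+\sin^2(\alpha-q)=2\sin^2\alpha\cos2q+2\sin^2q\ge\delta.$$
Thus, for all sufficiently large odd $k$,
$$\frac{\delta}{k^2\pi^2}\le-Q_k=v_k'+\lambda_kv_k+D_k.\tag{10}$$

For $\mu>0$ put
$$I=\int_0^Te^{2\mu t}\delta\,dt,\qquad J=\int_0^Te^{2\mu t}|r|_1^2\,dt.$$
By (8), $J$ is finite. So is $I$: fix one $k$ in (10), multiply by $e^{2\mu t}$, integrate by parts, and use (8) and (9).

**Step 2: the remainder is small.** There are infinitely many odd $k$ with $\operatorname{dist}(k/\sqrt2,\mathbb Z)\ge1/5$. Indeed, this cannot fail for both $k$ and $k+2$, since $\operatorname{dist}(\sqrt2,\mathbb Z)>2/5$. Take such a $k$, large, and put $\mu=\lambda_k/2$. From
$$\lambda_j-\mu=1+\pi^2(j-k/\sqrt2)(j+k/\sqrt2)$$
we obtain $|\lambda_j-\mu|\ge k$ for all $j$, and $|\lambda_j-\mu|\ge k^2$ for $j\le k/2$. Consequently
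$$\sum_{j\ge2}j^{-2}(\lambda_j-\mu)^{-2}\le Ck^{-3}.\tag{11}$$

For $j\ge2$, the function $y=e^{\mu t}v_j$ solves $y'+(\lambda_j-\mu)y=-e^{\mu t}N_j$ and tends to zero as $t\uparrow T$. Squaring this equation and integrating yields
$$(\lambda_j-\mu)^2\int_0^Ty^2dt\le\int_0^Te^{2\mu t}N_j^2\,dt+(\lambda_j-\mu)v_j(0)^2.$$
Multiply by $\lambda_j(\lambda_j-\mu)^{-2}$ and sum over $j\ge2$. As $\delta$ is bounded, $N_j^2\le C\delta j^{-4}+2D_j^2$. By (9) and (11),
$$J\le Ck^{-3}I+Ck^{-2}J+C.$$
For large $k$ this gives
$$J\le Ck^{-3}I+C.\tag{12}$$

**Step 3: conclusion on $[t_0,T)$.** Multiply (10) by $e^{2\mu t}=e^{\lambda_kt}$ and integrate. The terms containing $v_k$ contribute $-v_k(0)$. Since $|D_k|\le\lambda_k^{-1/2}|D|_1$, estimates (9) and (12) imply
$$I\le Ck^2+Ck(\sqrt{IJ}+J)\le\tfrac12I+Ck^2(1+J)\le(\tfrac12+Ck^{-1})I+Ck^2.$$
Hence $I\le C\mu$ and $J\le C$ along a sequence $\mu\to\infty$.

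If $\delta$ or $r$ were nonzero on a set of times of positive measure, then $I$ or $J$ would grow at least exponentially in $\mu$. So $\delta=0$ and $r=0$ a.e. It follows that $q=0$, $\omega=0$ and $N=0$ a.e. The equation for the first mode now reads $\sin u=0$.

**Step 4: propagation backwards.** Return to the original time, and let $t_1$ be the least time with $\omega=0$ on $[t_1,T)$. If $t_1>0$, Steps 1–3 apply with $t_1$ in place of $T$ and contradict minimality. Hence $t_1=0$. Every $t_0\in(0,T)$ is then admissible above, so $\sin u=0$ a.e. on $[0,T)$. ∎

### C. Small values of $\psi$ are rare

The damping in (4) vanishes at the zeros of $\psi$, so we must exclude blow-up at such points. For $K>0$ and $0<|s|\le1$ define
$$H_K(s)=\sup_{y\ge0}\big(K(y+y^3)+e^y-s^2E(y)y\big)\ge1,$$
and put $H_K(0)=\infty$.

**Lemma 3.** For all $K,R,\tau,\varepsilon>0$ there is a constant $C$ with the following property. Let $v$ solve (3) on $[t-\tau,t]$, with any input, and let $|v|\le R$ there. If $a\in\mathbb R$ and $\rho:=\|\sin(v(t)-a)\|>0$, then
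$$\|H_K(\sin(v(t)-a))\|_2\le C\rho^{-\varepsilon}.$$

*Proof.* In Steps 1 and 2 all constants depend only on $R$ and $\tau$.

**Step 1: analyticity.** Let $\vartheta(\sigma)=e^\sigma/(1+e^\sigma)$. We show that $\sigma\mapsto v(t,\vartheta(\sigma))$ extends holomorphically to a strip $|\operatorname{Im}\sigma|<2d$, where $0<d\le1$, and is bounded there by a constant. We use Angenent's parameter trick [10].

Shift the second half of the time interval to $[0,b]$, where $b=\tau/2$. By (P3), $\|v\|_{Z(0,b)}\le C$. For real $s$, the diffeomorphisms
$$\Theta_s(z)=\frac{ze^s}{1-z+ze^s}$$
of $[0,1]$ satisfy $\Theta_s(\vartheta(\sigma))=\vartheta(\sigma+s)$ and $\partial_s\Theta_s=z(1-z)\partial_z\Theta_s$.

Let $F(z,v,u)$ be the reaction term of (3), and put $\ell=1/\partial_z\Theta_{\zeta s}$. For real $\zeta$, the substitution $y(s,z)=v(s,\Theta_{\zeta s}(z))$ preserves the boundary conditions. It turns the initial value problem into $G(\zeta,y)=0$, where
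$$G(\zeta,y)=\big(y_s-\ell(\ell y_z)_z-\zeta z(1-z)y_z-F(\Theta_{\zeta s}(z),y,u),\ y(0)-v(0)\big).$$

Now complexify $\zeta$ and $y$. The map $G$, with values in $L^2(0,b;L^2)\times H^1$, is holomorphic and bounded by $C$ for $|\zeta|<c$ and $\|y-v\|_{Z(0,b)}<1$. The bound does not depend on $u$, which is real and occurs only inside sines.

We have $G(0,v)=0$. By (P2) and $|F_v|\le3$, the derivative $D_yG(0,v)$ has an inverse of norm at most $C$. Cauchy's estimates and the implicit function theorem give a holomorphic family of solutions $y_\zeta$ for $|\zeta|<c$, with $\|y_\zeta-v\|_{Z(0,b)}<1$.

For real $\zeta$ the function $y_\zeta$ is real. By uniqueness for (3), it equals $v(s,\Theta_{\zeta s}(z))$. Thus
$$v(b,\vartheta(\sigma_0+\zeta b))=y_\zeta(b,\vartheta(\sigma_0)),\qquad\sigma_0\in\mathbb R.$$
This gives uniformly bounded holomorphic extensions to discs of a fixed radius around all real points. They agree on overlaps by the identity theorem.

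**Step 2: a logarithmic integral.** The function $\Psi(\sigma)=\sin(v(t,\vartheta(\sigma))-a)$ is holomorphic in the strip and bounded by some $M\ge e$.

Since $v(t)$ is bounded in $H^1$, it is uniformly $\frac12$-Hölder. So there is $z_0$ at distance at least $c\rho^2$ from both endpoints with $|\sin(v(t,z_0)-a)|\ge\rho/2$. Writing $z_0=\vartheta(\sigma_0)$, we have $e^{|\sigma_0|}\le C\rho^{-2}$. By Cauchy's estimate, $|\Psi(\sigma_0+i\eta)|\ge\rho/4$ for $\eta=d\rho/(4M)$.

The function $L=\log(M/|\Psi|)$ is nonnegative and superharmonic. The Poisson kernel of the strip $0<\operatorname{Im}\sigma<d$ at the point $\sigma_0+i\eta$ is, on the lower edge,
$$P(\sigma)=\frac{\sin(\pi\eta/d)}{2d\,[\cosh(\pi(\sigma-\sigma_0)/d)-\cos(\pi\eta/d)]}\ge c\rho^{1+2\pi/d}e^{-\pi|\sigma|/d}.$$
From $\int_{\mathbb R}PL\,d\sigma\le L(\sigma_0+i\eta)\le\log(4M/\rho)$ we obtain
$$\int_{\mathbb R}L(\sigma)e^{-\pi|\sigma|/d}\,d\sigma\le C\rho^{-\kappa},\qquad\kappa=2+2\pi/d.$$

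**Step 3: the bound on $H_K$.** Put $\Lambda(s)=1+\log(1/|s|)$ and $\theta=\min\{d/(2\pi),\varepsilon/\kappa\}$. On the real line $\Lambda(\Psi)\le L$ and $\vartheta'\le e^{-|\sigma|}$. Hölder's inequality therefore gives
$$\int_0^1\Lambda(\sin(v(t,z)-a))^\theta dz\le\int_{\mathbb R}\big(Le^{-\pi|\sigma|/d}\big)^\theta e^{-|\sigma|/2}d\sigma\le C\rho^{-\varepsilon}.$$

As $\rho\le1$, it remains to show that $H_K\le C\Lambda^{\theta/2}$. If $s^2E(y)^{1/2}\ge1$, the expression defining $H_K$ is at most
$$K(y+y^3)+e^y-yE(y)^{1/2}\le C.$$
Otherwise $e^{y^2}\le4\Lambda(s)$, and the expression is at most $Ce^{\theta y^2/2}\le C\Lambda(s)^{\theta/2}$. ∎

## VI. Counterexamples

We first describe the mechanism. In [3, Example 2], growth in the $k$th subsystem is stopped by a damping term with coefficient $1/k^2$. We borrow this idea and let $\psi^2$ play the role of that coefficient. By Lemma 2 it can be made uniformly small, which permits arbitrarily high peaks. Proposition 5 and the next lemma show that it still stops each individual trajectory.

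**Lemma 4.** Let $(v,w)$ be a solution of $\Sigma_1$ or $\Sigma_2$ on $[0,t_{\max})$, and let $\tau,\varepsilon>0$. There is a constant $C$, depending on the solution, $\tau$ and $\varepsilon$, such that
$$\|w(t)\|\le C\omega(t)^{-\varepsilon}$$
whenever $\tau\le t<t_{\max}$ and $\omega(t)>0$.

*Proof.* Since $v$ is bounded, $g_i\le K(1+w^2)$ for some $K$. By (P2) and (P3), $\omega$ is uniformly $\frac14$-Hölder on $[\tau/2,\infty)$. Put $t_1=t-c\,\omega(t)^4$. For a small $c$ independent of $t$, we have $t_1\ge\max\{\tau/2,t-1\}$ and $\omega\ge\omega(t)/2$ on $[t_1,t]$.

The range of $v(s,\cdot)-u(s)$ is an interval of length $\omega(s)$. Hence $\|\psi(s)\|\ge\min\{\omega(s)/\pi,1\}\ge c\,\omega(t)$ on $[t_1,t]$. Lemma 3 gives $\|H_K(\psi(s))\|_2\le C\omega(t)^{-\varepsilon}$ there.

On $(t_1,t]$ define
$$W(s)=\log\frac1{s-t_1}+\int_{t_1}^sS(s-s')H_K(\psi(s'))\,ds'.$$
Both terms are nonnegative, and $w\le W$ for $s$ close to $t_1$. On the set $\{w>W\}$, the definition of $H_K$ yields
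$$w_s-w_{zz}\le H_K(\psi)-e^w\le H_K(\psi)-\frac1{s-t_1}=W_s-W_{zz}.$$
By (P4), $w\le W$. Equation (4) is odd in $w$, so $-w\le W$ as well. Finally, (P1) gives
$$\|W(t)\|\le\log\frac1{c\,\omega(t)^4}+C\omega(t)^{-\varepsilon}\le C\omega(t)^{-\varepsilon}.\qquad∎$$

### Example 1 (FC ∧ UAG ∧ 0-UGAS ∧ LISS ⇏ BRS)

We prove the assertions of Theorem 4 on $\Sigma_1$.

**Step 1: forward completeness.** Suppose that $t_{\max}<\infty$, and recall that $v$ is global. If $\omega(t_{\max})>0$, then $w$ stays bounded by Lemma 4. If $\omega(t_{\max})=0$, then $\sin u=0$ a.e. on $[0,t_{\max})$ by Proposition 5. In that case $g_1\le0$, and $w$ is bounded by comparison. Either way the solution can be continued, a contradiction.

**Step 2: estimate (5).** The component $v$ always satisfies (5), by (6). If $u=0$ or $\|x\|\le1$, then $g_1\le0$, and so $\|w(t)\|\le e^{-2t}\|w(0)\|$.

Now let $r=\|x\|>1$ and $t_r=\frac12\log r$. For $t\ge t_r$ we have $\|v(t)\|\le2$, hence $g_1\le-w^2$. Comparison with $y'=-y^3$ gives $\|w(t_r+\frac12)\|\le1$, whatever the size of $w(t_r)$. Therefore
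$$\|w(t)\|\le re^{1-2t}\le re^{-t},\qquad t\ge t_r+1.$$

**Step 3: failure of BRS.** Start at $(5,2)$ and use the inputs $u_k$ of Lemma 2 with $a=5$. Suppose that $|w|\le B$ on $[0,\frac1{10}]$ for all $k$.

On this interval $4<5e^{-2t}\le5$, so $\sin^2u_k=\sin^2(5e^{-2t})\ge1/2$. For large $k$, Lemma 2 gives $v\ge4$ and $\psi^2E(B)\le1$. Also $w\ge0$ by comparison. Hence
$$w_t\ge w_{zz}-3w+3w^3.$$
The function $y=(\frac14-4t)^{-1/2}$ satisfies $y(0)=2$ and $y'=2y^3\le-3y+3y^3$. Thus $w\ge y$ on $[0,\frac1{16})$, which contradicts $|w|\le B$. ∎

### Example 2 (FC ∧ BRS ∧ AG ∧ 0-UGAS ∧ LISS ⇏ sLIM)

We prove the assertions of Theorem 4 on $\Sigma_2$.

**Step 1: elementary bounds.** Since $g_2\le5$, we have $\|w(t)\|\le e^{3t}\|w(0)\|$. With (6), this gives FC and BRS. Moreover,
$$w^2\sin2u\le\tfrac15\quad\Longrightarrow\quad g_2\le1.\tag{13}$$
Hence $e^{-t}\|w(0)\|$ is a supersolution if $u=0$ or $\|w(0)\|\le2/5$. This proves (5) in these cases.

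**Step 2: the lower bound.** Start at $(\frac12,b)$ with $b\ge2$, and use the inputs $u_k$ with $a=\frac12$. For $y=be^t$ we have
$$y^2\sin2u_k=b^2e^{2t}\sin(e^{-2t})\ge2,$$
so $g_2\ge4$ at $w=y$. For large $k$, also $\psi^2E(y)\le1$ on $[0,\tau]$. Then $y$ is a subsolution of (4), and $w\ge be^t$ on $[0,\tau]$.

This excludes UGS. Taking $b>1+\gamma(4)$ excludes sLIM with any given gain $\gamma$.

It remains to prove AG. We fix an arbitrary trajectory and put $A=\|v(0)\|$.

**Step 3: at late times, growth comes with damping.** The mean satisfies $p'=-2p-\int_0^1z\psi^2dz$. Together with (6), this gives a time $t_*\ge1$ such that $\|v(t)\|\le2$ for $t\ge t_*-1$, and
$$-\tfrac12\le p(t)\le Ae^{-2t},\qquad t\ge t_*.$$

Let $t\ge t_*$, and suppose that $s:=\sin2u(t)>4Ae^{-2t}$. Modulo $\pi$, the value $u(t)$ equals some $\xi\in[s/2,\pi/2)$. Then $s/4\le\xi-p(t)\le\pi/2+1/2$. The function $v(t,\cdot)$ takes the value $p(t)$ somewhere, so
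$$\|\psi(t)\|\ge\sin(\xi-p(t))\ge s/8.\tag{14}$$

**Step 4: a trapping estimate.** Let $B\ge1$ and $t_0\ge t_*$ satisfy
$$20AB^2e^{-2t_0}\le1.\tag{15}$$
We claim that, as long as $\|w\|\le B$ on $[t_0,t]$,
$$\|w(t)\|\le e^{-(t-t_0)}\|w(t_0)\|+C_0\sqrt B,\tag{16}$$
where $C_0$ is an absolute constant.

Let $\chi$ be the indicator function of the set of times at which $\sin2u>1/(5B^2)$. At these times (14) and (15) give $\|\psi\|\ge1/(40B^2)$. Lemma 3 with $K=5$, $R=2$, $\tau=1$ and $\varepsilon=1/4$ shows that $\|H_5(\psi)\|_2\le C\sqrt B$, with an absolute constant $C$. At all other times (13) applies. Hence, on $\{w>0\}$,
$$w_t-w_{zz}+w\le\chi H_5(\psi),$$
where the right side is read as $0$ when $\chi=0$. The same holds for $-w$. By (P4),
$$|w(t)|\le e^{-(t-t_0)}\|w(t_0)\|+\int_{t_0}^te^{-(t-s)}S(t-s)\big[\chi H_5(\psi)\big](s)\,ds,$$
and (16) follows from (P1).

Put $B_*=\max\{1,64C_0^2\}$. Suppose that $B\ge B_*$, that (15) holds and that $\|w(t_0)\|\le B/2$. By (16) and continuity, $\|w(t)\|\le5B/8$ for all $t\ge t_0$, and $\|w(t)\|\le B/4$ for $t\ge t_0+2$. If $B/2\ge B_*$, we may repeat the argument with $B/2$ and $t_0+2$. After finitely many repetitions,
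$$\|w(t)\|\le B_*\quad\text{for all sufficiently large }t.\tag{17}$$

**Step 5: every trajectory is trapped.** If $\sin u=0$ a.e., then $g_2=0$ and $w\to0$.

Otherwise Proposition 5 with $T=\infty$ yields $\mu>0$ and times $t_j\to\infty$ with $\omega(t_j)\ge e^{-\mu t_j}$. Lemma 4 with $\varepsilon=1/(2\mu)$ gives $\|w(t_j)\|\le Ce^{t_j/2}$. For large $j$, the choice $t_0=t_j$, $B=2Ce^{t_j/2}$ meets all the conditions of Step 4. So (17) holds for every trajectory.

If $\|u\|\le1/(10B_*^2)$, then (13) and (17) imply $w\to0$. Consequently, for every input,
$$\limsup_{t\to\infty}\|w(t)\|\le10B_*^3\|u\|.$$
Together with (6), this is AG with a linear gain. The proof of Theorem 4 is complete. ∎

## VII. Conclusion and relation to previous results

Within the class (2), the criterion of Mironchenko and Wirth can be improved to the Sontag–Wang criterion (1) exactly when there is one component. With two components, $\Sigma_1$ shows that BRS cannot be dropped from Theorem 1, even if ULIM is strengthened to UAG. The system $\Sigma_2$ shows that ULIM cannot be replaced by LIM or AG, even if BRS is kept.

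The scalar result rests on order preservation. This property was used earlier in [11] to study ISS with respect to boundary disturbances.

For ODEs, the passage from individual to uniform estimates is explained by the infinite-time relaxation theorem [12]: a trajectory of the convexified system can be followed forever by a true trajectory with a slightly different initial state. This fails for $\Sigma_2$. Averaging the two input values of Lemma 2 gives an unbounded solution of the convexified system, whereas every true trajectory is bounded.

The implications LIM ⇒ sLIM and AG ⇒ sAG, asked about at the end of [3], were refuted by Schmid [6] using restricted input spaces. The system $\Sigma_2$ refutes them for a real-analytic reaction–diffusion system with all bounded inputs admitted. As it is not UGS, it does not address the third question raised there, whether AG ∧ UGS implies sAG.

Our reaction terms depend on the space variable, are not affine in the input, and grow doubly exponentially. We have not decided whether polynomial or spatially homogeneous counterexamples exist.
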